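# A Short Stability Proof for a Cascaded Model Predictive Quadcopter Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izadi et al. showed that their cascade of a model predictive position controller and a nonlinear attitude controller makes the error dynamics of a quadcopter uniformly almost globally asymptotically stable. We give a short proof of this theorem, for the same controller, the same tuning constants and every horizon. As in the original, the time-varying acceleration bound must leave a positive input margin, the controller's filter must start within that bound, and the attitude loop must be almost globally asymptotically stable. The proof rests on one estimate: once the attitude error is small, the optimal cost falls by a fixed amount per sample until it is small too. No cascade theorem, exponential rate or summation of perturbations is needed. Tracking of the reference attitude and angular velocity follows when the reference angular velocity and thrust rate are bounded.

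*Key words:* Model predictive control, cascade systems, almost global stability, quadcopter.

## 1 Introduction

Trajectory tracking for quadcopters is commonly divided between an outer loop, which selects an acceleration, and an inner loop, which turns the thrust vector to realize it. Model predictive control (MPC) suits the outer loop because the thrust is limited. The analysis of the interconnection must then handle sampling, time-varying (TV) constraints, and an attitude error that the prediction model ignores.

In [1], a linear MPC with an auxiliary stabilizing constraint is combined with the attitude controller of [7], and uniform almost global asymptotic stability (UaGAS) is obtained. In [2], Izadi et al. reach the same guarantee with TV constraints and a cubic terminal cost in place of the auxiliary constraint. Their argument has five stages. The constraints are treated in four lemmas and a feasibility theorem. Uniform global asymptotic stability (UGAS) of the unperturbed outer loop is imported from the theory of neutrally stable systems, see [5]. It is then extended to continuous time. A cascade result from [1] reduces the claim to boundedness of solutions. Finally, boundedness is deduced from exponential decay of the attitude error, through a nonlinear difference inequality and an infinite product.

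In [13], Yang, Wang and Tayebi study a related design with a different cost and a hybrid inner loop. They perturb the optimal cost, using the fact that an input sequence stays feasible when the state is disturbed, and we do so as well. Their proof still passes through nominal UGAS, a separate bound on the MPC law, and boundedness under a summable perturbation.

This paper proves the stability theorems of [2], under the hypotheses used there (Assumptions 1 and 2, and a filter that starts within its bounds), from the single inequality
$$Y_{k+1}\le\max\{\varepsilon^2,\;Y_k-\nu\}.$$
Here $Y_k$ is the optimal cost, and the inequality holds whenever the attitude-induced perturbation is at most $\nu=\nu(\varepsilon)$. The reason is that the nominal decrease of the cost is quadratic in the state, while the gradient of a cubic cost is at most quadratic. A small perturbation is therefore absorbed however large the state is. The attitude error becomes small in finite time, and until then the outer loop is just a linear system with bounded inputs. Compared to [2], (i) the cascade theorem and the exponential boundedness argument disappear; (ii) the discrete-time, continuous-time and perturbed statements are proved together; (iii) the constraints take one convexity observation; and (iv) no MPC stability result is imported.

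The ingredients have precedents. Quadratic-plus-cubic Lyapunov functions for saturated systems appear in [8]. Lemma 1 is due to Kim, Yoon, Jadbabaie and De Persis [5], who also prove input-to-state stability for small disturbances in discrete time under constant input bounds. Shifting the optimal sequence is standard [9], as is the case distinction in Lemma 3 [3]. Robustness to small inputs is used for aerial vehicles with explicit position feedback in [10, 11]. Our contribution is to show that this route handles the sampled MPC of [2], with its TV state constraints, and replaces the five stages above.

Section 2 fixes definitions and treats the terminal cost. Sections 3 and 4 recall the model and the controller. Section 5 analyzes the MPC, Section 6 proves the main theorem, and Section 7 concludes. The appendices only verify that suitable gains and matrices exist, which [2] takes from the literature.

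## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and induced norms, $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, and $S(a)b=a\times b$. The sampling instants are $t_k=kh$, with $h>0$ and $k\in\mathbb N_0$. Solutions start at an arbitrary sampling instant $t_{k_0}$.

An equilibrium is *uniformly asymptotically stable on* an open neighborhood $\Omega$ if it is stable uniformly in $k_0$ and, for every compact $\mathcal K\subset\Omega$, the solutions starting in $\mathcal K$ are bounded and converge to it, uniformly in $k_0$ and in the initial state. It is UGAS if $\Omega$ is the whole space, and UaGAS if the complement of $\Omega$ has measure zero. The use of compact sets is essential in the almost global case, since attitude trajectories can stay near an unstable equilibrium arbitrarily long.

Consider a system $x^+=A_dx+B_du$ with scalar input, and a stage cost $l(x,u)=x^\top Qx+ru^2$ with $Q\succ0$, $r>0$. Let $\mathrm{sat}$ denote saturation at a level $\Delta^*>0$. Suppose that $M_c,M_q\succ0$, $\kappa,L_u,\Theta>0$ and $K=-\kappa B_d^\top M_cA_d$ satisfy
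$$
\begin{gathered}
A_d^\top M_cA_d\preceq M_c,\qquad \kappa B_d^\top M_cB_d<1,\qquad L_u\Delta^*>1,\\
(A_d+B_dK)^\top M_q(A_d+B_dK)-M_q=-I,\qquad \Theta\ge\lambda_{\max}(Q+rK^\top K).
\end{gathered}\tag{1}
$$
With $|x|_c^2=x^\top M_cx$, $|x|_q^2=x^\top M_qx$ and $\sigma=\|A_d^\top M_qB_d\|$, the terminal cost is
$$V(x)=\Theta\big(|x|_q^2+\lambda|x|_c^3\big),\qquad \lambda=\frac{2\kappa L_u\sigma}{\sqrt{\lambda_{\min}(M_c)}}.\tag{2}$$

**Lemma 1** ([5]). *For every $x$ and $u=\mathrm{sat}(Kx)$, we have $V(A_dx+B_du)\le V(x)-l(x,u)$.*

**Proof.** Put $s=Kx$ and $y=A_dx+B_du$. Then $u^2\le us\le s^2$. Also $|s-u|\le L_uus$, because $s\ne u$ forces $L_u|u|>1$. Since $B_d^\top M_cA_dx=-s/\kappa$,
$$|y|_c^2\le|x|_c^2-2us/\kappa+u^2/\kappa\le|x|_c^2-us/\kappa.\tag{3}$$
In particular $|y|_c\le|x|_c$, so
$$\lambda|y|_c^3\le\lambda|x|_c|y|_c^2\le\lambda|x|_c^3-2\sigma L_uus\|x\|.$$
For the quadratic part,
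$$
\begin{aligned}
|y|_q^2&=|A_dx+B_ds|_q^2+2(u-s)B_d^\top M_qA_dx+(u^2-s^2)|B_d|_q^2\\
&\le|x|_q^2-\|x\|^2+2\sigma L_uus\|x\|.
\end{aligned}
$$
Adding gives $V(y)\le V(x)-\Theta\|x\|^2$, and $\Theta\|x\|^2\ge l(x,s)\ge l(x,u)$. ∎

## 3 Dynamics and Problem Setup

The quadcopter model of [2] is
$$
\begin{aligned}
\dot p&=v,&\dot v&=ge_3-TRe_3-Dv,\\
\dot R&=RS(\omega),&J\dot\omega&=S(J\omega)\omega-\tau_g-AR^\top v-C\omega+\tau.
\end{aligned}\tag{4}
$$
The states are the position $p$, velocity $v$, attitude $R\in SO(3)$ and angular velocity $\omega$. The inputs are the mass-normalized thrust $T$ and the torque $\tau$. Furthermore, $J\succ0$ is the inertia, $D\succ0$ is a diagonal drag matrix, $\tau_g$ is the gyroscopic torque, and $A,C$ are constant matrices.

A *feasible reference* $(\bar p,\bar v,\bar R,\bar\omega,\bar T,\bar\tau)$ is a solution of (4) on $[0,\infty)$ with $\epsilon_1\le\bar T\le T_{\max}-\epsilon_2$, where $\epsilon_1,\epsilon_2>0$. We take $\bar T$ of class $C^2$ and $\bar\omega$ of class $C^1$, since the torque law uses these derivatives. The tracking errors are
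$$\tilde p=\bar p-p,\qquad\tilde v=\bar v-v,\qquad\tilde R=\bar R^\top R,\qquad\tilde\omega=\omega-\tilde R^\top\bar\omega.$$

**Problem 1** ([1, 2]). Make $(\tilde p,\tilde v,\tilde R,\tilde\omega)=(0,0,I,0)$ UaGAS while keeping $0\le T\le T_{\max}$.

## 4 Controller Design

This section restates the cascade of [2] in compact notation.

### 4.1 Thrust and desired attitude

The desired acceleration $a_d\in\mathbb R^3$ is produced by the filter
$$\gamma\dot a_d=\eta-a_d,\qquad\gamma\dot\eta=u-\eta,$$
where $\gamma>0$ and $u$ is constant on each $[t_k,t_{k+1})$. For a fixed $\delta\in(0,\epsilon_1)$, the MPC will enforce
$$|a_{d,j}(t)|\le\Delta(t):=\tfrac1{\sqrt3}\min\{\bar T(t)-\delta,\;T_{\max}-\bar T(t)\},\qquad j=1,2,3.\tag{5}$$
Put $b=\bar R^\top a_d/\bar T$. The thrust is $T=\|a_d+\bar T\bar Re_3\|$, and the desired attitude is
$$R_d=\Phi(b):=[\,y\times n,\;y,\;n\,],\qquad n=\frac{e_3+b}{\|e_3+b\|},\qquad y=\frac{n\times e_1}{\|n\times e_1\|}.$$
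The map $\Phi$ is smooth on $\|b\|<1$, and $\Phi(0)=I$. Since (5) gives $\|a_d\|\le\sqrt3\,\Delta$, it implies
$$\delta\le T\le T_{\max},\qquad\|b\|\le1-\delta/T_{\max}.\tag{6}$$
Define $\omega_d$ by $\dot R_d=R_dS(\omega_d)$. It is continuous and piecewise $C^1$, because $a_d$ is $C^1$ and piecewise $C^2$.

### 4.2 Inner-loop tracking

Let $R_e=R_d^\top\tilde R$ and $\omega_e=\omega-\omega_r$, where $\omega_r=\tilde R^\top\bar\omega+R_e^\top\omega_d$. With $\psi(R_e)=\sum_{i=1}^3k_i\,(e_i\times R_e^\top e_i)$, the torque
$$\tau=-S(J\omega)\omega+\tau_g+AR^\top v+C\omega+J\dot\omega_r-K_\omega\omega_e+K_R\psi(R_e)$$
yields the autonomous system
$$\dot R_e=R_eS(\omega_e),\qquad J\dot\omega_e=-K_\omega\omega_e+K_R\psi(R_e).\tag{7}$$
Its solutions exist for all time, as $\psi$ is bounded. We write $z=(R_e,\omega_e)$ and $|z|=\|R_e-I\|+\|\omega_e\|$.

**Assumption 1.** The gains make $(I,0)$ a UaGAS equilibrium of (7), on a set $\Omega$.

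In [2], this property is taken from [7], together with local exponential stability, which we do not need. It is also necessary for the main theorem, because (7) is an autonomous part of the closed loop. Appendix A verifies it for a class of gains that includes those used in [2].

### 4.3 Outer-loop dynamics

From $T\bar RR_de_3=a_d+\bar T\bar Re_3$ and $\bar RR_d=RR_e^\top$ we obtain
$$\dot{\tilde v}=-D\tilde v+a_d+TR(I-R_e^\top)e_3.$$
Fix one of the three axes and drop its index. Its state $x=(\tilde p,\tilde v,a_d,\eta)\in\mathbb R^4$ obeys
$$\dot{\tilde p}=\tilde v,\qquad\dot{\tilde v}=-d\tilde v+a_d+\phi,\qquad\gamma\dot a_d=\eta-a_d,\qquad\gamma\dot\eta=u-\eta,\tag{8}$$
where $d>0$ and, as long as (5) holds,
$$|\phi|\le T_{\max}\|R_e-I\|\le T_{\max}\min\{2,|z|\}.\tag{9}$$
Note that the filter components $(a_d,\eta)$ are driven by $u$ alone.

## 5 MPC Formulation

In this section $\phi$ is an arbitrary bounded measurable signal. Let $(A_d,B_d)$ be the exact zero-order-hold discretization of (8) with $\phi=0$. Write $x_k=x(t_k)$ and
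$$\Delta_k=\min_{t\in[t_k,t_{k+1}]}\Delta(t),\qquad\mathcal X_k=\{x\in\mathbb R^4:\ |a_d|\le\Delta_k,\ |\eta|\le\Delta_k\}.$$
At step $k$, the controller chooses $U=(u_{0|k},\dots,u_{N-1|k})$ by solving
$$
\begin{aligned}
\min_U\quad&J_N(x_k,U)=V(x_{N|k})+\sum_{i=0}^{N-1}l(x_{i|k},u_{i|k})\\
\text{s.t.}\quad&x_{0|k}=x_k,\qquad x_{i+1|k}=A_dx_{i|k}+B_du_{i|k},\\
&|u_{i|k}|\le\Delta_{k+i},\qquad x_{i+1|k}\in\mathcal X_{k+i+1},\qquad0\le i<N,
\end{aligned}\tag{10}
$$
and applies $u_k=u_{0|k}$. Solving the last line for $u_{i|k}$ gives the unified input interval of [2, Section 7.2], so this is the same controller. The feasible set is a compact subset of $[-T_{\max},T_{\max}]^N$, and a minimizer exists whenever it is non-empty. We denote the optimal cost by $Y_k$.

With $\alpha=e^{-h/\gamma}$ and $\beta=\frac h\gamma e^{-h/\gamma}$, define the input margin
$$\Delta^*=\inf_k\min\Big\{\Delta_k,\ \frac{\Delta_{k+1}-\alpha\Delta_k}{1-\alpha},\ \frac{\Delta_{k+1}-(\alpha+\beta)\Delta_k}{1-\alpha-\beta}\Big\}.\tag{11}$$

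**Assumption 2.** The margin $\Delta^*$ is positive. For each axis, $N\ge1$, $Q\succ0$, $r>0$, and $V$ is given by (1) and (2).

These are the design conditions of [2, Section 7.3], where the infimum is written as a minimum and its positivity is part of the requirement $L_u\Delta^*>1$. Appendix B shows that the matrices in (1) exist.

### 5.1 Constraint satisfaction

**Lemma 2.** *Let Assumption 2 hold.*

*(a) If $x\in\mathcal X_k$ and $|u|\le\Delta^*$, then $|u|\le\Delta_k$ and $A_dx+B_du\in\mathcal X_{k+1}$. In particular, $U=0$ is feasible whenever $x_k\in\mathcal X_k$.*

*(b) If (10) is feasible at step $k$, then $x_{k+1}\in\mathcal X_{k+1}$ for every $\phi$. If $x_k\in\mathcal X_k$, then $|a_d(t)|\le\Delta(t)$ on $[t_k,t_{k+1}]$.*

**Proof.** At time $t=t_k+\gamma s\in[t_k,t_{k+1}]$, the filter components are the convex combinations
$$
\begin{aligned}
\eta(t)&=e^{-s}\eta(t_k)+(1-e^{-s})u,\\
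a_d(t)&=e^{-s}a_d(t_k)+se^{-s}\eta(t_k)+(1-e^{-s}-se^{-s})u.
\end{aligned}
$$
In case (a), their moduli at $t_{k+1}$ are at most $\theta\Delta_k+(1-\theta)\Delta^*$, with $\theta=\alpha$ and $\theta=\alpha+\beta$ respectively. By (11), this is at most $\Delta_{k+1}$.

For (b), the state $x_{k+1}$ has the same filter components as $x_{1|k}\in\mathcal X_{k+1}$. If $x_k\in\mathcal X_k$, then $|u_k|\le\Delta_k$ and convexity give $|a_d(t)|\le\Delta_k\le\Delta(t)$. ∎

Thus (10), once feasible, stays feasible under any perturbation $\phi$.

### 5.2 Stability guarantee

The next lemma is the central estimate.

**Lemma 3.** *Let Assumption 2 hold. For every $\varepsilon>0$ there is $\nu\in(0,\varepsilon]$ such that, at every step $k$ at which (10) is feasible:*

*(a) if $\|x_k\|\le\nu$, then $Y_k\le\varepsilon^2$;*

*(b) if $|\phi|\le\nu$ on $[t_k,t_{k+1}]$, then $Y_{k+1}\le\max\{\varepsilon^2,\;Y_k-\nu\}$.*

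**Proof.** Suppose that $|\phi|\le\nu\le1$ on $[t_k,t_{k+1}]$. Shift the optimal sequence to
$$U'=\big(u_{1|k},\dots,u_{N-1|k},\mathrm{sat}(Kx_{N|k})\big).$$
By Lemma 2(a), $U'$ is feasible at step $k+1$ from $x_{1|k}$. It is then also feasible from $x_{k+1}$, which has the same filter components, so $Y_{k+1}\le J_N(x_{k+1},U')$. With $\mu=\lambda_{\min}(Q)$, Lemma 1 applied at $x_{N|k}$ gives
$$J_N(x_{1|k},U')\le Y_k-l(x_k,u_k)\le Y_k-\mu\|x_k\|^2.$$

We compare these two values of $J_N(\cdot,U')$, with constants that do not depend on $k$, $\nu$ or the solution. By (8), $\|x_{k+1}-x_{1|k}\|\le c_0\nu$. The predicted states are linear in $(x,U')$, the entries of $U'$ are bounded by $T_{\max}$, and $\nabla V(x)=\Theta(2M_qx+3\lambda|x|_cM_cx)$ grows at most quadratically. Hence $\|\nabla_xJ_N(x,U')\|\le c'(1+\|x\|^2)$. On the segment from $x_{1|k}$ to $x_{k+1}$ we have $\|x\|\le\|A_d\|\|x_k\|+\|B_d\|T_{\max}+c_0$. The mean value theorem therefore gives a constant $c$ with
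$$Y_{k+1}\le Y_k-\mu\|x_k\|^2+c\nu\big(1+\|x_k\|^2\big).\tag{12}$$

Choose $\rho\in(0,\Delta^*]$ such that $J_N(x,0)\le\varepsilon^2/2$ for $\|x\|\le\rho$. Then choose $0<\nu\le\min\{1,\varepsilon,\rho\}$ with $2(c+1)\nu\le\min\{\mu,\mu\rho^2,\varepsilon^2\}$. Now (12) implies
$$Y_{k+1}\le Y_k-\tfrac\mu2\|x_k\|^2+c\nu.$$
If $\|x_k\|>\rho$, the right-hand side is at most $Y_k-\nu$. If $\|x_k\|\le\rho$, then $x_k\in\mathcal X_k$ and $U=0$ is feasible, so $Y_k\le\varepsilon^2/2$. This bound does not involve $\phi$ and proves (a). It also gives $Y_{k+1}\le\varepsilon^2/2+c\nu\le\varepsilon^2$, which completes (b). ∎

**Theorem 1.** *Let Assumption 2 hold. Consider the loop (8), (10) with $|\phi|\le2T_{\max}$, started at $t_{k_0}$ from any state at which (10) is feasible. For every $\varepsilon>0$ there is $\nu>0$ with the following properties, in which no constant depends on $k_0$.*

*(a) If $\|x_{k_0}\|\le\nu$ and $|\phi|\le\nu$ throughout, then $\|x(t)\|\le\varepsilon$ throughout.*

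*(b) For all $\Gamma>0$ and $m\in\mathbb N_0$ there are $\Gamma'$ and $m'$ such that, if $\|x_{k_0}\|\le\Gamma$ and $|\phi(t)|\le\nu$ for $t\ge t_{k_0+m}$, then $\|x(t)\|\le\Gamma'$ throughout and $\|x(t)\|\le\varepsilon$ for $t\ge t_{k_0+m'}$.*

*In particular, for $\phi=0$ the origin is UGAS over the feasible initial states, in discrete and in continuous time.*

**Proof.** Since $Y_k\ge\mu\|x_k\|^2+ru_k^2$, variation of constants in (8) gives a constant $c_1$ with
$$\|x(t)\|\le c_1\Big(\sqrt{Y_k}+\sup_{[t_k,t_{k+1}]}|\phi|\Big),\qquad t\in[t_k,t_{k+1}].\tag{13}$$
Take $\nu\le\varepsilon$ from Lemma 3. As $\varepsilon$ is arbitrary, it suffices to obtain the conclusions with $2c_1\varepsilon$ in place of $\varepsilon$.

In case (a), Lemma 3 gives $Y_k\le\varepsilon^2$ for all $k\ge k_0$ by induction, and (13) applies.

In case (b), the inputs $u$ and $\phi$ of the linear system (8) are bounded by $2T_{\max}$. On $[t_{k_0},t_{k_0+m}]$, the state is therefore bounded in terms of $\Gamma$ and $m$. By continuity of $J_N$, it follows that $Y_{k_0+m}\le\bar Y$ for some $\bar Y=\bar Y(\Gamma,m)$. From then on, Lemma 3(b) keeps $Y_k\le\max\{\varepsilon^2,\bar Y\}$, and gives $Y_k\le\varepsilon^2$ for $k\ge k_0+m+\bar Y/\nu$. Both claims follow from (13). ∎

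**Remark 1.** By Lemma 2(a), the feasible states include all of $\mathcal X_{k_0}$, so the position and velocity errors are unrestricted. Only the controller's own filter has to be initialized suitably, as it is in [2, Appendix A]. Some such restriction is unavoidable, because (10) is infeasible when $|\eta|$ is large.

## 6 Cascade Trajectory Tracking Controller

The closed loop consists of (7) and three copies of (8), (10), with joint outer state $\mathbf x\in\mathbb R^{12}$. The following is the main theorem of [2, Section 9].

**Theorem 2.** *Consider a feasible reference, let Assumptions 1 and 2 hold, and let each component of $a_d$ and $\eta$ start in $[-\Delta_{k_0},\Delta_{k_0}]$. Then solutions exist for all $t\ge t_{k_0}$ and satisfy $\delta\le T\le T_{\max}$. Over these initial conditions, the equilibrium $(\mathbf x,R_e,\omega_e)=(0,I,0)$ is uniformly asymptotically stable on $\mathbb R^{12}\times\Omega$, and hence UaGAS.*

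**Proof.** By Lemma 2 and induction on $k$, the three MPC problems are always feasible and (5) holds. Thus the control laws are defined, and (6) and (9) hold. Solutions exist for all time, since those of (7) do and (8) is linear with bounded inputs.

Fix $\varepsilon>0$. Let $\nu$ be the smallest of the three constants that Theorem 1 provides for the three axes, and put $\varepsilon'=\min\{\varepsilon,\nu/T_{\max}\}$. By (9), $|z|\le\varepsilon'$ implies $|\phi|\le\nu$ on each axis.

If the initial state is close enough to the equilibrium, then $\|x_{k_0}\|\le\nu$ on each axis, and $|z|\le\varepsilon'$ throughout by Assumption 1. Theorem 1(a) gives uniform stability.

If the initial state ranges over a compact subset of $\mathbb R^{12}\times\Omega$, then by Assumption 1, $z$ is uniformly bounded and $|z|\le\varepsilon'$ after a common number $m$ of samples. Theorem 1(b) gives uniform boundedness and uniform convergence. ∎

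It remains to pass from $(R_e,\omega_e)$ to the errors in Problem 1.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\bar\omega$ and $\dot{\bar T}$ are bounded. Then there is a constant $c_2$ such that, along all solutions,*
$$\|\tilde R-I\|+\|\tilde\omega\|\le|z|+c_2\|\mathbf x\|.\tag{14}$$
*The tracking errors therefore inherit the uniform bounds and convergence of Theorem 2. In particular, with the filter started at zero, the controller solves Problem 1.*

**Proof.** We have $\bar T\ge\epsilon_1$ and
$$\dot b=-S(\bar\omega)b-\frac{\dot{\bar T}}{\bar T}\,b+\frac{\bar R^\top(\eta-a_d)}{\gamma\bar T},\tag{15}$$
so $\|b\|+\|\dot b\|$ is at most a constant times $\|\mathbf x\|$. On the compact ball in (6), the derivative of $\Phi$ is bounded by some $L_\Phi$. Hence $\|R_d-I\|\le L_\Phi\|b\|$ and $\|\omega_d\|=\|\dot R_d\|\le L_\Phi\|\dot b\|$. Now (14) follows from
$$(\tilde R,\tilde\omega)=(R_dR_e,\;\omega_e+R_e^\top\omega_d).$$
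For each initial time and filter state this change of variables is a diffeomorphism, so the exceptional set still has measure zero. For a zero filter state it is the identity. ∎

**Remark 2.** The bounds on $\bar\omega$ and $\dot{\bar T}$ are not listed in [2]. Theorems 1 and 2 do not need them, but the corollary fails without some hypothesis of this kind. Take a hovering reference with $\bar T=g$, $\bar Re_3=e_3$ and $\bar\omega=te_3$. Start with a small horizontal position error, no other error, and the filter at zero. Then $z\equiv(I,0)$ and $\Delta$ is constant, so $a_d$ and $\eta$ are horizontal and depend only on the elapsed time. Since $\tilde p\to0$, there is an elapsed time at which $a_d\ne0$. At that time, (15) shows that $\|\dot b\|\to\infty$ as $k_0\to\infty$. Here $b=n/(e_3^\top n)-e_3$, with $n=R_de_3$ and $e_3^\top n\ge1/\sqrt2$. Thus $\|\tilde\omega\|=\|\omega_d\|\ge\|\dot n\|\to\infty$, which rules out uniform stability.

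## 7 Conclusion

Under its original design conditions, the stability theorem of [2] follows from a one-step estimate on the optimal MPC cost. Two features of the design make this possible: the attitude error does not enter the constrained filter states, and the gradient of the cost grows no faster than its nominal decrease. The inner loop enters only through its stability and its uniform convergence on compact sets, at whatever rate.

## Appendix A. Gains satisfying Assumption 1

Suppose that $k_1,k_2,k_3>0$ are distinct, and that $M=K_R^{-1}J$ and $F=K_R^{-1}K_\omega$ are symmetric positive definite. This covers every scalar $K_R>0$ with $K_\omega\succ0$. It also covers the choice $K_R=70J$, $K_\omega=30J$, $(k_1,k_2,k_3)=(4.5,5,5.5)$ of [2]. The following energy argument is classical [6, 7].

Let $G=\mathrm{diag}(k_1,k_2,k_3)$. The function
$$H=\tfrac12\omega_e^\top M\omega_e+\mathrm{tr}\big(G(I-R_e)\big)$$
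is proper and positive definite about $(I,0)$, and $\dot H=-\omega_e^\top F\omega_e$ along (7). By LaSalle's principle [4], every solution approaches the largest invariant subset of $\{\dot H=0\}$, on which $\omega_e=0$ and $\psi(R_e)=0$. Since $S(\psi(R_e))=R_e^\top G-GR_e$, the matrix $P=GR_e$ is symmetric there, and $P^2=PP^\top=G^2$. Thus $P$ commutes with $G^2$ and is diagonal. Every solution therefore converges to one of the four equilibria with diagonal $R_e$, and $(I,0)$ is asymptotically stable. Its basin $\Omega$ is open. Solutions from a compact subset of $\Omega$ are uniformly bounded because $\dot H\le0$, and they converge uniformly by stability, continuous dependence and a finite subcover.

At each of the other three equilibria, the linearization is $M\ddot\xi+F\dot\xi+E\xi=0$ with $E=\mathrm{tr}(P)I-P$, and $E$ has a diagonal entry $-k_i-k_j<0$. The least eigenvalue of $s^2M+sF+E$ is negative at $s=0$ and positive for large $s$, so the linearization has a positive eigenvalue.

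We use the center-stable manifold theorem [12, Theorem III.7] in the following form. If the derivative of a smooth diffeomorphism at a fixed point has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a sufficiently small neighborhood of it lie in a $C^1$ submanifold of positive codimension. Applied to the time-one map of (7), it places the complement of $\Omega$ in countably many preimages of three such submanifolds. This complement therefore has measure zero.

## Appendix B. Existence of the matrices in (1)

The eigenvalues of $A_d$ are $1,e^{-dh},\alpha,\alpha$. Hence $A_d$ is similar to $\mathrm{diag}(1,A_s)$ with $A_s$ Schur, and $M_c$ exists. Fix any such $M_c$, and any $\kappa>0$ with $\kappa B_d^\top M_cB_d<1$. The matrix $M_q$ exists if $A_d+B_dK$ is Schur.

Suppose that $(A_d+B_dK)x=\zeta x$ with $x\ne0$ and $|\zeta|\ge1$. The computation (3) with $u=s$, applied to the real and imaginary parts of $x$, gives $Kx=0$. Then $A_dx=\zeta x$, so $\zeta=1$ and we may take $x$ real. The positive semidefinite form $M_c-A_d^\top M_cA_d$ vanishes at $x$, so $f=M_cx\neq0$ satisfies $f^\top A_d=f^\top$. Moreover, $Kx=0$ gives $f^\top B_d=0$.

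On the other hand, the time derivative of $d\,\tilde p+\tilde v+\gamma a_d+\gamma\eta$ along (8) with $\phi=0$ equals $u$. Thus $(d,1,\gamma,\gamma)$ spans the left eigenspace of $A_d$ for the simple eigenvalue $1$, and $(d,1,\gamma,\gamma)B_d=h\ne0$. This is a contradiction.
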